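\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\sk}[1]{\lfloor #1\rfloor}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OS}{\mathcal{O}_S}

\title{A Short Proof of Generic Observability for Statistical Motion Models That Can Change the Rotation Axis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the observability theorem of Xu, He, Cai and Zhang. The theorem concerns a robot with a biased IMU, a position sensor at an unknown offset and one direction measurement, whose acceleration and angular velocity come from nontrivial observable linear models. For every fixed attitude and offset, the robot is shown to be locally weakly observable outside a thin set of model states, provided that the angular model can change the rotation axis. This proviso is implicit in the original proof and cannot be dropped: without it, no state is observable. The proof reduces the rank test to four scalar unknowns, amplifies the motion by a gain, and compares powers of the gain. Two supplements follow. For integrator models, the states that fail the rank test are found exactly. For two IMUs at a nonzero offset, generic observability is proved when the angular acceleration and its first three derivatives can be initialized freely.
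\end{abstract}

\section{Introduction}

Feedback control, disturbance rejection and sensor calibration all benefit from low-delay estimates of a robot's acceleration and angular velocity. A filter that takes IMU readings as inputs does not estimate these signals. Xu \emph{et al.}~\cite{xu} therefore generate them by linear statistical models and append the model states to the filter. They call the result the \emph{state formulation}. Their main theoretical result is that this larger system is locally weakly observable unless the model states lie on a \emph{thin} set.

The proof in~\cite{xu} reduces a block matrix of Lie derivatives and treats two submatrices separately. One needs a doubly indexed recursion followed by Gaussian elimination, and the other needs a second elimination and an induction. A further rank lemma then supplies a motion at which the rank is full.

This paper replaces those computations by two observations. First, a perturbation that leaves the outputs unchanged to first order is governed by one heading angle and one offset vector, which obey a single equation. Second, when the motion is amplified by a gain $s$, repeated time differentiation raises the degree in $s$ of the heading term without bound, while the offset term stays quadratic. The two terms therefore cannot cancel. The offset is then handled by the fact that a line meets a sphere in at most two points.

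The argument holds for each fixed attitude and offset, and for all nontrivial observable models in which the rotation axis can change. These are exactly the models for which the conclusion is true. The whole proof consists of Lemma~\ref{lem:reduce}, Appendix~\ref{app:gain} and the lines following Theorem~\ref{thm:main}. It uses no result of~\cite{xu}.

Section~II reviews earlier work and Section~III describes the system. Section~IV contains the main theorem. Section~V gives the two supplements, and Section~VI concludes.

\section{Related Work}

The rank condition for nonlinear observability is due to Hermann and Krener~\cite{hk}. In inertial navigation it is common to study the kinematic equations along a trajectory instead of listing Lie derivatives. This has been done for linearized GPS/INS errors with a lever arm~\cite{hong}, for the nonlinear GPS/INS and alignment problems~\cite{tang,wu}, for vision-aided navigation~\cite{hts}, and recently for unknown measurement delays~\cite{kelly}. Lemma~\ref{lem:reduce} follows this practice. It is also well known that rotation about a single axis hides the component of a sensor offset along that axis; see, e.g.,~\cite{yang}.

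The closest work is~\cite{xu}, which contains the only earlier proof of the theorem known to us (Lemma~2 and Propositions~1 and~2; all numbering and comments refer to the arXiv version). We take from it the quantities $\beta$, $\Omega$ and $b$ below, and the idea of deducing thinness from a nonzero polynomial minor. Our contribution is the gain argument that produces this minor. The full-rank motion in~\cite{xu} requires $\omega^{(j)}\neq0$ for some $j\geq4$. It is thus unavailable in the fourth-order integrator used in the simulations of that paper, where $\omega$ is a cubic in time. The argument here covers angular integrators of every order from two on.

\section{Statistical Motion Model}

\subsection{Motion model}

As in~\cite{xu}, noise is set to zero for the observability analysis. The specific acceleration $a\in\RR^3$ and the body angular velocity $\omega\in\RR^3$ are generated by
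\begin{equation}\label{e:models}
\begin{aligned}
\dot\gamma_a&=A_a\gamma_a, & a&=C_a\gamma_a,\\
\dot\gamma_\omega&=A_\omega\gamma_\omega, & \omega&=C_\omega\gamma_\omega .
\end{aligned}
\end{equation}
Throughout, both models are observable and nontrivial, i.e., of positive dimension. In particular $C_a\neq0$. We write $\gamma=(\gamma_a,\gamma_\omega)$. In the \emph{integrator of order $N$}, each of the three channels is an arbitrary polynomial in $t$ of degree less than $N$.

\begin{definition}
The angular model is \emph{turning} if $\omega\times\dot\omega\neq0$ for at least one state $\gamma_\omega$.
\end{definition}

An integrator is turning exactly when $N\geq2$. If $\omega\times\dot\omega\equiv0$ along a trajectory, then that trajectory has a \emph{fixed axis}: $\omega\times n\equiv0$ for a constant unit vector $n$. Indeed, $\omega/|\omega|$ is constant on any interval where $\omega\neq0$, and $\omega$ is analytic.

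\subsection{State formulation}

The state is $x=(p,v,R,c,b_a,b_\omega,\gamma_a,\gamma_\omega)$. Here $p$ and $v$ are position and velocity, $R\in SO(3)$ is the attitude, $c$ is the offset of the position sensor, and $b_a,b_\omega$ are the IMU biases. The vectors $c,b_a,b_\omega$ are constant, $\gamma$ obeys \eqref{e:models}, and
\begin{equation}\label{e:kin}
\dot p=v,\qquad \dot v=Ra+g,\qquad \dot R=R\sk{\omega},
\end{equation}
where $g$ is the known gravity and $\sk{\omega}u=\omega\times u$. The output $h$ has the components
\begin{equation}\label{e:out}
\begin{aligned}
h_1&=p+Rc, & h_2&=R^Te_1,\\
h_3&=a+b_a, & h_4&=\omega+b_\omega .
\end{aligned}
\end{equation}
Put
\[
\beta=R^Te_1,\qquad \Omega=\sk{\omega}^2+\sk{\dot\omega},\qquad b=a+\Omega c .
\]
Then $|\beta|=1$ and $\ddot R=R\Omega$, and
\begin{equation}\label{e:basic}
\dot\beta=-\sk{\omega}\beta,\qquad \ddot h_1=Rb+g .
\end{equation}

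\section{Observability Analysis}

\subsection{Observability rank condition}

Let $f$ be the vector field of the system. Let $\OS(x)$ be the matrix whose rows are the differentials at $x$ of all Lie derivatives $\mathcal L_f^kh$, $k\geq0$. If $\OS(x)$ has full column rank, then the system is locally weakly observable at $x$~\cite{hk}.

For a tangent vector $\xi$ at $x$, let $\delta$ denote the derivative of a quantity along the trajectory with respect to the initial state, in the direction $\xi$. The entries of $\OS(x)\xi$ are the time derivatives of $\delta h(t)$ at $t=0$. The system is analytic, so
\begin{equation}\label{e:kernel}
\OS(x)\xi=0\quad\Longleftrightarrow\quad \delta h(t)\equiv0 .
\end{equation}

\subsection{Observability of the state formulation}

For constants $\lambda\in\RR$ and $u\in\RR^3$, consider the condition
\begin{equation}\label{e:key}
\lambda\,\beta\times b+\Omega u\quad\text{is constant in time.}
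\end{equation}

\begin{lemma}\label{lem:reduce}
Suppose that, along the trajectory from $x$, the vector $\beta$ is not constant and \eqref{e:key} holds only for $(\lambda,u)=0$. Then $\OS(x)$ has full column rank.
\end{lemma}

\begin{proof}
Let $\delta h\equiv0$. By $h_3$ and $h_4$, the vectors $\delta a=-\delta b_a$ and $\delta\omega=-\delta b_\omega$ are constant. Write $\delta R=\sk{\phi}R$, so that \eqref{e:kin} gives $\dot\phi=R\,\delta\omega$. Since $0=\delta h_2=R^T(e_1\times\phi)$, we have $\phi=\lambda(t)e_1$, and hence
\begin{equation}\label{e:gyro}
\delta\omega=\dot\lambda\,\beta .
\end{equation}
If the constant vector $\delta\omega$ were nonzero, the unit vector $\beta$ would be constant. Thus $\delta\omega=0$ and $\lambda$ is constant. Now \eqref{e:basic} gives
\begin{equation}\label{e:var}
R^T\delta\ddot h_1=\lambda\,\beta\times b+\Omega\,\delta c+\delta a .
\end{equation}
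The left side vanishes, so $(\lambda,\delta c)$ satisfies \eqref{e:key}. Therefore $\lambda=0$ and $\delta c=0$, and then $\delta R=0$ and $\delta a=0$. Both bias variations are now zero, and $\delta\gamma=0$ because the models are observable. Finally $\delta p=\delta h_1\equiv0$, so $\delta v=0$. Hence $\xi=0$.
\end{proof}

By analyticity, \eqref{e:key} says that $(\lambda,u)$ is a null vector of the four-column matrix $M$ with block rows
\begin{equation}\label{e:M}
\begin{bmatrix}(\beta\times b)^{(k)}(0) & \Omega^{(k)}(0)\end{bmatrix},\qquad k=1,2,\dots
\end{equation}
For a fixed initial attitude and offset, the entries of $M$ are polynomials in the initial value of $\gamma$, by \eqref{e:models} and \eqref{e:basic}.

\begin{definition}[\cite{xu}]
A subset of $\RR^d$ is \emph{thin} if its interior is empty.
\end{definition}

The zero set of a nonzero polynomial is thin, since a polynomial that vanishes near a point has zero Taylor expansion there.

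\begin{proposition}\label{prop:gain}
Fix the initial attitude and the offset. Suppose that $(\gamma_a,\gamma_\omega)$ gives, at $t=0$,
\begin{equation}\label{e:witness}
a\neq0,\qquad \omega\times\beta\neq0,\qquad \omega\times\dot\omega\neq0 .
\end{equation}
Then $M$ has rank four at $(s^3\gamma_a,s\gamma_\omega)$ for all but finitely many $s\in\RR$.
\end{proposition}

The proof is in Appendix~\ref{app:gain}.

\begin{theorem}\label{thm:main}
Consider the system \eqref{e:models}--\eqref{e:out} with nontrivial observable models.
\begin{enumerate}
\item[(a)] If the angular model is turning, then for every initial attitude $R$ and offset $c$ there is a nonzero polynomial $P(\gamma)$ such that $\OS(x)$ has full column rank whenever $P(\gamma)\neq0$, for all $p,v,b_a,b_\omega$. So the system is locally weakly observable for all $\gamma$ outside a thin set.
\item[(b)] Otherwise the system is not locally weakly observable at any state.
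\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\gamma_a$ with $a\neq0$ and $\gamma_\omega$ with $\omega\times\dot\omega\neq0$. This $\omega(t)$ does not stay parallel to the fixed vector $\beta(0)$. Hence \eqref{e:witness} holds after replacing $\gamma_\omega$ by $e^{tA_\omega}\gamma_\omega$ for a suitable small $t$. By Proposition~\ref{prop:gain}, some $4\times4$ minor $D(\gamma)$ of $M$ is a nonzero polynomial. So is $P=D\,|\omega(0)\times\beta(0)|^2$. Where $P\neq0$, we have $\dot\beta(0)\neq0$ and $M$ has rank four, so Lemma~\ref{lem:reduce} applies.

(b) Every trajectory has a fixed axis $n$, and $Rn$ is then constant. For every $\mu\in\RR$, replacing $(p,c)$ by $(p-\mu Rn,\,c+\mu n)$ leaves all outputs unchanged.
\end{proof}

\emph{Remark:} The proof also yields both propositions of~\cite{xu}. A null vector of the matrix $\mathcal O_{S_1}$ of that paper amounts to a constant triple $(\lambda,\delta c,\delta a)$ that makes \eqref{e:var} vanish. So $\mathcal O_{S_1}$ has full column rank wherever $D\neq0$, which is their Proposition~1 for turning models. A nonzero null vector of their $\mathcal O_{S_2}$ is a constant $\delta\omega\neq0$ with $\delta h_2\equiv0$. By \eqref{e:gyro}, $\beta$ is then constant, so $\omega^{(k)}\parallel\beta$ for all $k$. This is their Proposition~2. The original proof fixes the attitude and obtains a thin set of pairs $(\gamma,c)$. That follows from Theorem~\ref{thm:main}, which gives a thin set of $\gamma$ for every $c$.

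\section{Further Results}

\subsection{Integrator models}

The thin set in Theorem~\ref{thm:main} may depend on $(R,c)$. For general turning models no single thin set serves all $(R,c)$, as an example in Appendix~\ref{app:int} shows. For integrators one set does serve, and the rank test can be decided exactly.

\begin{proposition}\label{prop:int}
Let $a$ and $\omega$ be modeled by integrators of orders at least one and at least two, respectively. Then $\OS(x)$ is rank-deficient if and only if $\omega$ has a fixed axis or $b\equiv0$. The set of $\gamma$ for which this happens for some $(R,c)$ is thin.
\end{proposition}

The proof is in Appendix~\ref{app:int}. By \eqref{e:basic}, $b\equiv0$ means that the position sensor is in free fall.

\subsection{Inter-IMU calibration}

The second system in~\cite{xu} consists of two IMUs with a constant relative rotation $R$ and a constant offset $c$. Observable linear models with states $\gamma_a$ and $\gamma_\tau$ generate $a$ and $\tau=\dot\omega$. The state is $(b_a,b_\omega,c,R,\omega,\gamma_\tau,\gamma_a)$, the biases are constant, and the outputs are
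\begin{equation}\label{e:imu}
R(a+\Omega c)+b_a,\qquad \omega+b_\omega,\qquad a .
\end{equation}

\begin{proposition}\label{prop:imu}
Suppose that $\tau,\dot\tau,\ddot\tau,\tau^{(3)}$ can be given arbitrary values at $t=0$ by the choice of $\gamma_\tau$. For each $c\neq0$, this system is locally weakly observable for all $(\omega,\gamma_\tau,\gamma_a)$ outside a thin set.
\end{proposition}

The proof is in Appendix~\ref{app:imu}. This is Lemma~3 of~\cite{xu} under an explicit assumption on the model, which the fourth-order integrator used there satisfies. We do not claim that this assumption is sharp, but the rank test needs some restriction. With constant $\tau$ and $a$, the outputs are polynomials in $t$ with 18 coefficients in total, while the state has dimension 21.

\section{Conclusion}

For nontrivial observable models and each fixed attitude and offset, the state formulation is locally weakly observable outside a thin set exactly when the angular model is turning. The proof needs one equation in four unknowns and a comparison of powers of a gain. For integrator models, the same equation shows that the rank test fails only under fixed-axis rotation or free fall of the position sensor.

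\appendices

\section{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

\begin{proof}
Let $a(t)$ and $\omega(t)$ denote the motion at $s=1$. At $(s^3\gamma_a,s\gamma_\omega)$ we have
\begin{gather*}
\Omega_s=s^2\sk{\omega}^2+s\sk{\dot\omega},\qquad b_s=s^3a+\Omega_sc,\\
\dot\beta_s=-s\sk{\omega}\beta_s,\qquad \beta_s(0)=\beta(0).
\end{gather*}
The $4\times4$ minors of $M$ are polynomials in $s$. If the claim fails, they all vanish identically, so the columns of $M$ are dependent over the field $\RR(s)$. Clearing denominators gives polynomials $\lambda(s)$ and $u(s)$, not both zero, such that
\begin{equation}\label{e:dep}
\lambda(s)\,(\beta_s\times b_s)^{(k)}(0)=-\Omega_s^{(k)}(0)\,u(s),\qquad k\geq1 .
\end{equation}

1) \emph{The heading term vanishes.} Each differentiation of $\beta_s$ brings at most one factor $s$, and all time derivatives of $b_s$ have degree at most three in $s$. By the product rule,
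\begin{multline*}
(\beta_s\times b_s)^{(k)}(0)=s^{k+3}\big((-\sk{\omega(0)})^k\beta(0)\big)\times a(0)\\
+\text{lower powers of }s .
\end{multline*}
The vectors $\sk{\omega(0)}^k\beta(0)$ are nonzero by \eqref{e:witness}, and consecutive ones are orthogonal. Two consecutive ones cannot both be parallel to $a(0)\neq0$, so the displayed coefficient is nonzero for infinitely many $k$. The degree of the right side of \eqref{e:dep} is bounded independently of $k$. Hence $\lambda=0$.

2) \emph{The offset term cannot vanish.} Divide $u(s)$ by a power of $s$ so that $u(0)\neq0$, and put $w=\omega(t)\times u(s)$. By \eqref{e:dep}, $\Omega_su$ is constant in time. Since $\Omega_su=s(\dot w+s\,\omega\times w)$ and $u\cdot\Omega_su=-s^2|w|^2$,
\begin{equation}\label{e:w}
\dot w+s\,\omega\times w\quad\text{and}\quad|w|\quad\text{are constant in time}
\end{equation}
for $s\neq0$, and by continuity also for $s=0$.

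A point that moves continuously on a line with constant norm is at rest. At $s=0$, \eqref{e:w} says that $w$ is such a point. So $\dot\omega\times u(0)\equiv0$, and $\omega$ itself moves on a line.

Now fix $s\neq0$ with $u=u(s)\neq0$. Then $w=\omega\times u$ again moves on a line with constant norm, so it is constant. By \eqref{e:w}, so is $\omega\times w$. Differentiating these two vectors gives
\[
\dot\omega\times u=0,\qquad \dot\omega\times w=0 .
\]
As $\dot\omega(0)\neq0$ and $w\perp u$, this forces $w=0$. Thus $\omega$ and $\dot\omega$ are both parallel to $u$, which contradicts \eqref{e:witness}.
\end{proof}

\section{Proof of Proposition~\ref{prop:int}}\label{app:int}

We first note that, for any models, $\OS$ is rank-deficient if
\begin{equation}\label{e:zero}
\lambda\,\beta\times b+\Omega u\equiv0\quad\text{for some }(\lambda,u)\neq0 .
\end{equation}
To see this, take $\phi=\lambda e_1$ and $\delta c=u$, keep $\gamma$ and the biases fixed, and choose $\delta p(0),\delta v(0)$ so that $\delta h_1(0)=\delta\dot h_1(0)=0$. Then $\delta h\equiv0$ by \eqref{e:var}.

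\begin{proof}
If $n$ is a fixed axis, \eqref{e:zero} holds with $(\lambda,u)=(0,n)$. If $b\equiv0$, it holds with $(1,0)$.

Suppose that there is no fixed axis and that $b\not\equiv0$. Then $\beta$ is not constant, by \eqref{e:basic}. Let $(\lambda,u)$ satisfy \eqref{e:key}. Both $b$ and $\Omega$ are polynomials in $t$.

If $\lambda\neq0$, then $q=\beta\times b$ is a polynomial too. The vector $\beta$ solves a linear differential equation with polynomial coefficients, so it extends to an entire function of $t$. The identities
\begin{gather*}
(\beta\cdot b)^2=b\cdot b-q\cdot q,\\
(b\cdot b)\,\beta=(\beta\cdot b)\,b+b\times q
\end{gather*}
extend to complex $t$, with bilinear products. The first shows that $\beta\cdot b$ grows at most polynomially. Since $b\cdot b$ is a nonzero polynomial, the second shows the same for $\beta$. By Liouville's theorem $\beta$ is a polynomial. It is bounded for real $t$, hence constant, a contradiction.

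So $\lambda=0$, and $\Omega u$ is constant. The polynomial $w=\omega\times u$ has constant norm, because $|w|^2=-u\cdot\Omega u$. Hence $w$ is constant, and so is $\omega\times w=\Omega u$. Thus $\dot\omega\times u=\dot\omega\times w=0$. If $u\neq0$, then $\dot\omega\equiv0$ or $w=0$, and either gives a fixed axis. So $u=0$, and Lemma~\ref{lem:reduce} gives full rank.

For the last claim, fix $\gamma_\omega$ without a fixed axis. Such states are dense. The $\gamma_a$ for which $a\equiv-\Omega c$ for some $c$ form a linear subspace. By the preceding paragraph it contains no nonzero constant $a$, so it is proper. The exceptional set therefore contains no product of nonempty open sets, and is thin.
\end{proof}

\emph{Example:} Take the models $\dot a=e_3\times a$ and $\dot\omega=e_3\times\omega$, the second of which is turning. Choose any initial values with $\omega\times e_3\neq0$. The vector $m=\omega+e_3$ satisfies $\dot m=-\sk{\omega}m$, so a suitable initial attitude gives $\beta\equiv m/|m|$. Also $\Omega e_3=m\times(m\times e_3)$ is nonzero and orthogonal to $\beta$. Hence $\Omega e_3$ and $\beta\times\Omega e_3$ span $\beta^\perp$, and there are $\kappa,\mu\in\RR$ with
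\[
\beta\times(a+\kappa\,\Omega e_3)+\mu\,\Omega e_3=0
\]
at $t=0$. All these vectors rotate together about $e_3$, so the equation holds for all $t$. This is \eqref{e:zero} with $c=\kappa e_3$. Thus each $\gamma$ in a dense open set fails the rank test for some $(R,c)$.

\section{Proof of Proposition~\ref{prop:imu}}\label{app:imu}

\begin{proof}
Criterion \eqref{e:kernel} applies to this system as well. Suppose that the variations of the outputs \eqref{e:imu} vanish. Then $\delta a\equiv0$ and $\eta=\delta\omega=-\delta b_\omega$ is constant, so $\delta\gamma_a=0$ and $\delta\gamma_\tau=0$. With $\delta R=R\sk{\theta}$ and $u=\delta c$, the first output gives
\[
\theta\times b+\Omega u+\eta\times(\omega\times c)+\omega\times(\eta\times c)=-R^T\delta b_a .
\]
The first three time derivatives at $t=0$ form a homogeneous $9\times9$ system for $(\eta,\theta,u)$. Its determinant is a polynomial in $(\omega,\gamma_\tau,\gamma_a)$. Where it is nonzero, the whole variation vanishes and the rank condition holds. It suffices to find one such point.

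Take $\gamma_a=0$, so that $b=\Omega c$. After rotating coordinates and absorbing $|c|$ into $\theta$ and $\eta$, we may assume $c=e_3$. Put $z=e_2+e_3$ and prescribe
\[
(\omega,\dot\omega,\ddot\omega,\omega^{(3)},\omega^{(4)})(0)=(0,\ \varepsilon z,\ 0,\ e_1,\ z).
\]
At $t=0$ this gives $\dot\Omega=0$, $\ddot\Omega=\sk{e_1}+2\varepsilon^2\sk{z}^2$ and $\Omega^{(3)}=\sk{z}$. The first derivative reads
\[
\varepsilon\,(\eta_1,\ \eta_2+\eta_3,\ -2\eta_2)=0,
\]
so $\eta=0$ if $\varepsilon\neq0$. The other two derivatives then form a $6\times6$ system for $(\theta,u)$. At $\varepsilon=0$ that system is
\begin{align*}
(\theta_3,\ -u_3,\ u_2-\theta_1)&=0,\\
(u_3-u_2,\ \theta_3+u_1,\ -\theta_2-u_1)&=0,
\end{align*}
which has only the zero solution. It stays nonsingular for small $\varepsilon\neq0$, and any such $\varepsilon$ gives the required point.
\end{proof}

\begin{thebibliography}{9}

\bibitem{xu}
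W.~Xu, D.~He, Y.~Cai, and F.~Zhang, ``Robots state estimation and observability analysis based on statistical motion models,'' arXiv:2010.05957, 2020. Journal version: \emph{IEEE Trans. Control Syst. Technol.}, 2022, doi:10.1109/TCST.2021.3133080.

\bibitem{hk}
R.~Hermann and A.~J. Krener, ``Nonlinear controllability and observability,'' \emph{IEEE Trans. Autom. Control}, vol.~22, no.~5, pp.~728--740, 1977.

\bibitem{hong}
S.~Hong, M.~H. Lee, H.-H. Chun, S.-H. Kwon, and J.~L. Speyer, ``Observability of error states in GPS/INS integration,'' \emph{IEEE Trans. Veh. Technol.}, vol.~54, no.~2, 2005.

\bibitem{tang}
Y.~Tang, Y.~Wu, M.~Wu, W.~Wu, X.~Hu, and L.~Shen, ``INS/GPS integration: Global observability analysis,'' \emph{IEEE Trans. Veh. Technol.}, vol.~58, no.~3, 2009.

\bibitem{wu}
Y.~Wu \emph{et al.}, ``Observability of strapdown INS alignment: A global perspective,'' arXiv:1112.5282, 2011.

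\bibitem{hts}
J.~Hernandez, K.~Tsotsos, and S.~Soatto, ``Observability, identifiability and sensitivity of vision-aided inertial navigation,'' arXiv:1311.7434, 2013.

\bibitem{kelly}
J.~Kelly, ``On the identifiability of aided inertial navigation under measurement delays: A geometric approach,'' arXiv:2606.29123, 2026.

\bibitem{yang}
Y.~Yang, P.~Geneva, K.~Eckenhoff, and G.~Huang, ``Degenerate motion analysis for aided INS with online spatial and temporal sensor calibration,'' \emph{IEEE Robot. Autom. Lett.}, vol.~4, no.~2, 2019.

\end{thebibliography}

\end{document}
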